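# A SHORT PROOF OF STRONG CONVERGENCE FOR A SPLIT MONOTONE VARIATIONAL INCLUSION ALGORITHM WITH $\mathbb W$-MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farid, Irfan and Ahmad proposed a viscosity algorithm in Hilbert spaces for a split monotone variational inclusion, a variational inequality and the fixed point problem of a sequence of nonexpansive mappings. We give a short, self-contained proof of their strong convergence theorem. As in their work, the three problems are assumed to have a common solution, their single-valued monotone operators are inverse strongly monotone, and the viscosity mapping must be defined at the iterates. No control condition is added, and some are relaxed. At the steps where the distance to the solution fails to contract, a single inequality gives boundedness, feasibility in the limit and convergence. The proof needs no preliminary bound on the whole sequence, no auxiliary lemma on real sequences and no distinction between monotone and non-monotone cases.

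*Key words and phrases.* Split monotone variational inclusion, variational inequality, $\mathbb W$-mapping, viscosity approximation, strong convergence.

2020 *Mathematics Subject Classification.* Primary: 47J25. Secondary: 47H05, 47H09.

## 1. Introduction

In what follows, $H_1\neq\{0\}$ and $H_2$ are real Hilbert spaces, and $C_1\subset H_1$ is nonempty, closed and convex. We write $\mathrm{Fix}(T)$ for the fixed point set of a mapping $T$. We call $T$ *nonexpansive* if it is $1$-Lipschitz, and *$\alpha$-inverse strongly monotone* ($\alpha$-ism), where $\alpha>0$, if
$$\langle Tx-Ty,x-y\rangle\ge\alpha\|Tx-Ty\|^2\quad\text{for all }x,y.$$
A $1$-ism mapping is *firmly nonexpansive*.

The variational inequality problem (VIP) for $B:H_1\to H_1$ asks for $x\in C_1$ with
$$\langle Bx,y-x\rangle\ge0\quad\text{for all }y\in C_1.\tag{1.1}$$
Let $D:H_1\to H_2$ be bounded and linear. For $j=1,2$, let $M_j$ be maximal monotone and $g_j$ inverse strongly monotone on $H_j$. Moudafi's split monotone variational inclusion problem [9] asks for $x\in H_1$ with
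$$0\in g_1(x)+M_1(x)\quad\text{and}\quad 0\in g_2(Dx)+M_2(Dx).\tag{1.2}$$
Its solution set is denoted by $\Lambda$. The case $g_1=g_2=0$ was studied by Byrne et al. [4].

Given nonexpansive mappings $S_i:C_1\to C_1$ and weights $\lambda_i\in(0,1)$, the $\mathbb W$-mappings of Shimoji and Takahashi [12] are the self-mappings of $C_1$ defined by
$$\mathbb V_{n,n+1}=I,\qquad \mathbb V_{n,i}=\lambda_iS_i\mathbb V_{n,i+1}+(1-\lambda_i)I\quad(i=n,\dots,1),\qquad \mathbb W_n=\mathbb V_{n,1}.\tag{1.3}$$

In the opening article of Kragujevac J. Math. 48(4), Farid, Irfan and Ahmad [6] combined these constructions with a viscosity step of Marino–Xu type [8]. Their main result, [6, Theorem 3.1], asserts strong convergence to a common solution. Their argument compares consecutive iterates and uses Suzuki's lemma [14] and Xu's lemma [15]. The passage to the limit after [6, (3.12)] also needs $\prod_i\lambda_i=0$ and $\sigma_{n+1}-\sigma_n\to0$, where $\sigma_n$ is the step size for $B$. Neither condition is among the hypotheses, and neither is used below.

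Comparison of consecutive iterates can be avoided by Maingé's idea [7] of examining the indices at which the distance to the solution increases. Related scalar lemmas appear in [11] and [2, Lemma 3.1], and Aoyama and Kohsaka [1] give an abstract viscosity theorem for sequences of quasinonexpansive mappings.

The closest work known to us is that of Sulaver [13, Theorem 4.3]. It allows arbitrary weights $\lambda_i\in(0,1)$ in a different algorithm, which has no split step and no strongly positive operator. That proof estimates a weighted sum of residuals, bounds the whole sequence and derives two recurrences for the squared distance. It then treats eventually monotone and non-monotone distances separately.

Our simplification lies in the convergence argument. We examine the steps at which the distance to the solution does not shrink by a factor $1-\kappa\mu_n$, where $\mu_n$ is the viscosity weight and $\kappa$ is *half* of the available contraction rate. The unused half gives inequality (3.7). This one inequality replaces the global bound, both recurrences and the case distinction.

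The operator estimates we use are known and are proved here in full. In particular, (3.4) is the one-level inequality in the proof of [13, Theorem 3.1]. We use it only qualitatively, so no weighted residual and no limit of the mappings $\mathbb W_n$ is needed.

## 2. Preliminaries

We use the following textbook facts about a real Hilbert space $H$; see [3]. Bounded sequences have weakly convergent subsequences, and closed convex sets are weakly closed. The projection onto a nonempty closed convex set $C$ is firmly nonexpansive, and
$$q=P_Cx\iff q\in C\ \text{ and }\ \langle x-q,y-q\rangle\le0\ \text{ for all }y\in C.\tag{2.1}$$
For $M$ maximal monotone and $\rho>0$, the resolvent $J^M_\rho=(I+\rho M)^{-1}$ is a firmly nonexpansive mapping defined on all of $H$. For $t\in[0,1]$,
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.2}$$

The first lemma is the averagedness of a forward–backward step (cf. [5]). The second contains the demiclosedness principle, with Opial's argument [10].

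**Lemma 2.1.** *Let $J:H\to H$ be firmly nonexpansive, let $g:H\to H$ be $\alpha$-ism, and let $0<\rho<2\alpha$. Then $T=J(I-\rho g)$ satisfies*
$$\|Tx-Ty\|^2\le\|x-y\|^2-\Big(1-\frac{\rho}{2\alpha}\Big)\|(x-Tx)-(y-Ty)\|^2.$$
*In particular, $T$ is nonexpansive.*

*Proof.* Put $a=x-y$, $b=Tx-Ty$ and $e=gx-gy$. Firm nonexpansiveness gives $\langle a-\rho e,b\rangle\ge\|b\|^2$. Hence
$$\langle a-b,b\rangle\ge\rho\langle e,a\rangle-\rho\langle e,a-b\rangle\ge\rho\alpha\|e\|^2-\rho\|e\|\|a-b\|\ge-\frac{\rho}{4\alpha}\|a-b\|^2.$$
Insert this into $\|a\|^2=\|b\|^2+\|a-b\|^2+2\langle a-b,b\rangle$. □

**Lemma 2.2.** *Let $C\subset H$ be closed and convex, and let $T:C\to H$ be nonexpansive.*

(i) *A point $q\in C$ is fixed by $T$ if and only if $2\langle y-Ty,y-q\rangle\ge\|y-Ty\|^2$ for all $y\in C$. Consequently, $\mathrm{Fix}(T)$ is closed and convex.*

(ii) *If $y_n\in C$, $y_n\rightharpoonup w$ and $y_n-Ty_n\to0$, then $w\in\mathrm{Fix}(T)$.*

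*Proof.* (i) The inequality is equivalent to $\|Ty-q\|\le\|y-q\|$. This holds if $Tq=q$, and for $y=q$ it forces $Tq=q$. For each $y$, it defines a closed convex set of points $q$.

(ii) We have $w\in C$ and $\|y_n-Tw\|\le\|y_n-w\|+o(1)$. Since $\{y_n\}$ is bounded, squaring gives $\|w-Tw\|^2+2\langle y_n-w,w-Tw\rangle\le o(1)$. The inner product tends to zero. □

## 3. Main Result

**Theorem 3.1.** *Let $D$, $M_j$, $S_i$, $\lambda_i$ and $\mathbb W_n$ be as in Section 1. Let $B$, $g_1$, $g_2$ be $\gamma$-, $\alpha_1$-, $\alpha_2$-ism, respectively, and suppose that*
$$\Gamma:=\Lambda\cap\mathrm{Sol(VIP(1.1))}\cap\bigcap_{i\ge1}\mathrm{Fix}(S_i)\ne\emptyset.$$
*Let $A$ be a bounded self-adjoint operator on $H_1$ with $\langle Ax,x\rangle\ge\bar\theta\|x\|^2$ for all $x$. Let $C_1\subset E\subset H_1$, let $f:E\to H_1$ be $\tau$-Lipschitz, and let $\theta>0$ satisfy $\theta\tau<\bar\theta$. Put*
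$$R=J^{M_1}_{\rho_1}(I-\rho_1g_1),\qquad S=J^{M_2}_{\rho_2}(I-\rho_2g_2).$$
*Let $\{x_n\}\subset E$ satisfy*
$$\left.\begin{aligned}
z_n&=R(I+\xi D^*(S-I)D)x_n,\\
u_n&=P_{C_1}(z_n-\sigma_nBz_n),\\
v_n&=\delta_nu_n+(1-\delta_n)\mathbb W_nu_n,\\
x_{n+1}&=\mu_n\theta f(x_n)+\eta_nx_n+((1-\eta_n)I-\mu_nA)v_n,
\end{aligned}\right\}\tag{3.1}$$
*where $\xi>0$, $\xi\|D\|^2<1$, $\mu_n\in(0,1)$, $\eta_n,\delta_n\in[0,1]$, and*

(i) $\mu_n\to0$ *and* $\sum_n\mu_n=\infty$;

(ii) $0<\rho_1<2\alpha_1$ *and* $0<\rho_2<2\alpha_2$;

(iii) $\limsup_n\eta_n<1$;

(iv) $0<\liminf_n\sigma_n\le\limsup_n\sigma_n<2\gamma$;

(v) $\limsup_n\delta_n<1$.

*Then $\{x_n\}$ converges strongly to the unique $p\in\Gamma$ such that*
$$\langle(A-\theta f)p,v-p\rangle\ge0\quad\text{for all }v\in\Gamma.\tag{3.2}$$
*Equivalently, $p=P_\Gamma(\theta f+I-A)p$.*

*Remark* 3.1. The spectral radius of $D^*D$ is $\|D\|^2$, so the range of $\xi$ is that of [6]. The theorem contains [6, Theorem 3.1], which assumes in addition that $\liminf\eta_n>0$, $\delta_n\to0$, $\tau<1$ and $\bar\theta-\theta\tau<1$. As in [6, Lemma 2.5], the linear operator $A$ acts on $H_1$.

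In [6] the domain of $f$ is $C_1$. The last line of (3.1) need not preserve $C_1$, so that statement presupposes that $f(x_n)$ is defined. The set $E$ makes this explicit. One may take $E=C_1$ when the iterates stay in $C_1$, while $E=H_1$ places no restriction on them.

*Proof of Theorem* 3.1. Fix $c>0$ such that, for all large $n$, each of the numbers
$$\xi(1-\xi\|D\|^2),\qquad 1-\frac{\rho_1}{2\alpha_1},\qquad \sigma_n,\qquad 1-\frac{\sigma_n}{2\gamma},\qquad 1-\delta_n,\qquad 1-\eta_n-\mu_n\|A\|$$
is at least $c$. Only such $n$ are considered below.

**Step 1.** *The point $p$ exists and is unique.*

Put $Q_\sigma=P_{C_1}(I-\sigma B)$ for $0<\sigma<2\gamma$. By (2.1) and the definition of the resolvent,
$$\Gamma=\mathrm{Fix}(R)\cap D^{-1}(\mathrm{Fix}(S))\cap\mathrm{Fix}(Q_\sigma)\cap\bigcap_{i\ge1}\mathrm{Fix}(S_i).$$
By Lemma 2.1, the mappings $R$, $S$ and $Q_\sigma$ are nonexpansive. So $\Gamma$ is closed and convex by Lemma 2.2(i).

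The norm of a positive self-adjoint operator is the supremum of its quadratic form on the unit sphere. Therefore $\bar\theta\le\|A\|$ and
$$\|sI-tA\|\le s-t\bar\theta\quad\text{whenever }0\le t\|A\|\le s.\tag{3.3}$$
For $t=1/\|A\|$, it follows that $P_\Gamma(I-tA+t\theta f)$ is a contraction of $\Gamma$ with constant $1-t(\bar\theta-\theta\tau)$. It has a unique fixed point $p$. By (2.1), the fixed point equation is equivalent to (3.2) for every $t>0$, including $t=1$.

**Step 2.** *We have $\|v_n-p\|\le\|x_n-p\|$.*

Put $s_n=(I-S)Dx_n$ and $y_n=x_n-\xi D^*s_n$, so that $z_n=Ry_n$ and $u_n=Q_{\sigma_n}z_n$. Lemma 2.2(i) gives $2\langle s_n,Dx_n-Dp\rangle\ge\|s_n\|^2$. Expanding the square, we obtain
$$\|y_n-p\|^2\le\|x_n-p\|^2-\xi(1-\xi\|D\|^2)\|s_n\|^2.$$

Next put $u_{n,i}=\mathbb V_{n,i}u_n$ and $\Delta_{n,i}=\|u_n-p\|^2-\|u_{n,i}-p\|^2$. Since $\|S_iu_{n,i+1}-p\|\le\|u_{n,i+1}-p\|$, formulas (1.3) and (2.2) give
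$$\Delta_{n,i}\ge\lambda_i\Delta_{n,i+1}+\lambda_i(1-\lambda_i)\|S_iu_{n,i+1}-u_n\|^2\qquad(1\le i\le n).\tag{3.4}$$
As $\Delta_{n,n+1}=0$, every $\Delta_{n,i}$ is nonnegative. By convexity, $\|v_n-p\|^2\le\|u_n-p\|^2-(1-\delta_n)\Delta_{n,1}$.

Join the estimates for $y_n$ and $v_n$ by Lemma 2.1, applied to $R$ at $(y_n,p)$ and to $Q_{\sigma_n}$ at $(z_n,p)$. The result is
$$\|v_n-p\|^2\le\|x_n-p\|^2-c\big(\|s_n\|^2+\|y_n-z_n\|^2+\|z_n-u_n\|^2+\Delta_{n,1}\big).\tag{3.5}$$

**Step 3.** *Suppose that, along a subsequence, $x_n\rightharpoonup w$ and $\|x_n-p\|-\|v_n-p\|\to0$. Then $v_n-x_n\to0$ along it, and $w\in\Gamma$.*

All limits in this step are taken along the subsequence, which is bounded. By (3.5), we have $s_n\to0$ and $\Delta_{n,1}\to0$, and each of $y_n,z_n,u_n$ equals $x_n+o(1)$ in norm. Induction on $i$ in (3.4) gives
$$\Delta_{n,i}\to0\quad\text{and}\quad S_iu_{n,i+1}-u_n\to0\qquad\text{for each fixed }i.$$
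Thus $S_iu_{n,i+1}$ equals $x_n+o(1)$, and so do the convex combinations $u_{n,i}$ and $v_n$.

Pass to a further subsequence with $\sigma_n\to\sigma\in(0,2\gamma)$. Since $B$ is Lipschitz,
$$\|Q_\sigma z_n-u_n\|\le|\sigma-\sigma_n|\,\|Bz_n\|\to0.$$
Now apply Lemma 2.2(ii) to $S$ at $Dx_n$, to $R$ at $y_n$, to $Q_\sigma$ at $z_n$, and to each $S_i$ at $u_{n,i+1}$. This gives $SDw=Dw$ and $Rw=Q_\sigma w=S_iw=w$. Hence $w\in\Gamma$.

**Step 4.** *We have $x_n\to p$.*

Put
$$\kappa=\tfrac12(\bar\theta-\theta\tau),\qquad h=\theta f(p)-Ap,\qquad a_n=\|x_n-p\|,\qquad d_n=a_n-\|v_n-p\|\ge0.$$
Note that $0<\kappa\mu_n<1$. We claim that, for each $\varepsilon>0$,
$$a_{n+1}\le\max\{\varepsilon,(1-\kappa\mu_n)a_n\}\quad\text{for all large }n.\tag{3.6}$$

Suppose that this inequality fails on an infinite set $K$ of indices. By (3.1),
$$x_{n+1}-p=\Big[\eta_n(x_n-p)+\mu_n\theta(f(x_n)-f(p))+((1-\eta_n)I-\mu_nA)(v_n-p)\Big]+\mu_nh.$$
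By (3.3), the bracket has norm at most
$$(\eta_n+\mu_n\theta\tau)a_n+(1-\eta_n-\mu_n\bar\theta)(a_n-d_n)\le(1-2\kappa\mu_n)a_n-cd_n.$$
For $n\in K$, take the inner product of the identity with the unit vector $(x_{n+1}-p)/a_{n+1}$. Its left side becomes $a_{n+1}$, which exceeds $(1-\kappa\mu_n)a_n$. Rearranging and dividing by $\mu_n$ gives
$$\boxed{\ \kappa a_n+\frac{c\,d_n}{\mu_n}\le\frac{\langle h,x_{n+1}-p\rangle}{a_{n+1}}\le\|h\|\qquad(n\in K).\ }\tag{3.7}$$

Hence, along $K$, the numbers $a_n$ are bounded and $d_n\to0$. Shrink $K$ so that $a_n\to r$ and $x_n\rightharpoonup w$ along it. Step 3 gives $w\in\Gamma$ and, along $K$,
$$x_{n+1}-x_n=(1-\eta_n)(v_n-x_n)+\mu_n(\theta f(x_n)-Av_n)\to0.$$
So $x_{n+1}\rightharpoonup w$ and $a_{n+1}\to r$ along $K$. In particular, $r\ge\varepsilon$. Passing to the limit in (3.7) and using (3.2), we get
$$0<\kappa r\le\frac{\langle h,w-p\rangle}{r}\le0.$$
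This contradiction proves (3.6).

Iterating (3.6) from a large index $N$ yields
$$a_{n+1}\le\max\Big\{\varepsilon,\ a_N\prod_{k=N}^n(1-\kappa\mu_k)\Big\}.$$
The product tends to zero because $\sum_k\mu_k=\infty$. As $\varepsilon$ is arbitrary, $x_n\to p$. □

Since $\eta_n=0$ is allowed, the theorem also yields [6, Corollary 3.2]. That choice is excluded by condition (iii) of [6, Theorem 3.1].

**Corollary 3.1.** *Let $C_1=E=H_1$, $g_1=g_2=0$ and $\rho>0$. Let $D$, $M_j$, $S_i$, $\mathbb W_n$, $A$, $f$, $\theta$, $\xi$, $\mu_n$ and $\delta_n$ be as in Theorem 3.1, and suppose that $\Gamma=\Lambda\cap\bigcap_i\mathrm{Fix}(S_i)\ne\emptyset$. For every $x_1\in H_1$, the sequence defined by*
$$\left.\begin{aligned}
z_n&=J_\rho^{M_1}(I+\xi D^*(J_\rho^{M_2}-I)D)x_n,\\
x_{n+1}&=\mu_n\theta f(x_n)+(I-\mu_nA)\big(\delta_nz_n+(1-\delta_n)\mathbb W_nz_n\big)
\end{aligned}\right\}$$
*converges strongly to the solution $p\in\Gamma$ of (3.2).*

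*Proof.* The zero mapping is $\alpha$-ism for every $\alpha>0$. Apply Theorem 3.1 with $B=0$, $\sigma_n=\gamma=1$, $\rho_j=\alpha_j=\rho$ and $\eta_n=0$. □

## 4. Numerical Example

The following data satisfy the hypotheses of [6, Theorem 3.1], but neither $\sigma_{n+1}-\sigma_n\to0$ nor $\prod_i\lambda_i=0$ holds. The use of reflections with these weights is taken from [13, Proposition 3.3 and Example 3.4].

*Example* 4.1. Let $H_1=C_1=\mathbb R^2$, $H_2=\mathbb R$, $M_1=0$ and $M_2=0$. Define
$$D(s,t)=t,\qquad g_1(s,t)=B(s,t)=(0,t),\qquad g_2(t)=t,\qquad S_i(s,t)=(s,-t).$$
Take $A=I$, $f\equiv(1,1)$, $\theta=\bar\theta=1$ and $\tau=\rho_1=\rho_2=\xi=\eta_n=\frac12$, together with
$$\mu_n=\delta_n=\frac1{n+1},\qquad\sigma_n=1+\frac{(-1)^n}{2},\qquad\lambda_i=1-\frac1{(i+1)^2}.$$
Then $|\sigma_{n+1}-\sigma_n|=1$ and $\prod_i\lambda_i=\frac12$. Here $\Gamma=\mathbb R\times\{0\}$, and Theorem 3.1 gives $x_n\to(1,0)$.

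To check this directly, write $x_n=(s_n,t_n)$ and start at $x_1=(0,0)$. The first coordinate of $v_n$ is $s_n$, and its second coordinate has modulus at most $\frac3{16}|t_n|$. Therefore
$$1-s_{n+1}=\frac n{n+1}(1-s_n),\qquad |t_{n+1}|\le\frac1{n+1}+\frac{19}{32}|t_n|.$$
Since $t_2=\frac12$, induction gives $s_n=1-\frac1n$ and $|t_n|\le\frac{10}n$.
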